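# When Are Missing Responses Free? An Efficient Conditional Set-Indexed Empirical Process for Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** For functional ergodic data with responses missing at random (MAR), the limiting covariance of the conditional set-indexed empirical process is the full-data covariance divided by the probability of response. We ask whether this factor can be avoided, since a missing response may leave a trace in later curves. We assume small ball and continuity conditions, an undersmoothed bandwidth, and that missingness does not itself affect the later curves that are used. At the given bandwidth, the smallest covariance of a regular estimator is then a harmonic mean of operators over the past. One explicit estimator attains it for every stationary ergodic law meeting these conditions, uniformly over any Donsker class with finite entropy integral. No mixing condition or model for the dynamics is needed. For finitely many labels, exogenous missingness and a projection semi-metric, the factor disappears at almost every curve if and only if the labels have zero entropy rate given the curves. In a diagonal Gaussian functional autoregression, it disappears if and only if the feedback direction lies outside the Cameron–Martin space of the noise.

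**Keywords:** conditional distribution; missing at random; empirical process; ergodic functional data; convolution theorem; entropy rate

**MSC:** 62G20; 62G05; 62D10; 62R10; 60F17

## 1. Introduction

Conditional empirical processes were studied for independent data in Ref. [1], and their set-indexed versions under strong mixing in Ref. [2]. The authors of [3] replaced mixing by ergodicity and a martingale condition in functional regression, and Ref. [4] allowed missing responses. Bouzebda, Souddi and Madani [5] combined these directions. The limiting covariance that they give is

$$\frac{M_2}{\mathcal P(x)M_1^2f_1(x)}\,\{\mu(C\cap D\mid x)-\mu(C\mid x)\mu(D\mid x)\},$$

where $\mathcal P(x)$ is the probability of response, $M_1,M_2$ are kernel constants and $f_1$ is a small ball constant. Their estimator uses the complete cases only.

For independent data, discarding the incomplete cases loses nothing in many regression problems [6,7]. Ergodic data are different, because today's response may influence tomorrow's curve, which is always observed. Is the factor $1/\mathcal P(x)$ imposed by the data, or only by the estimator?

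The closest earlier work concerns independent observations with auxiliary variables. Augmented inverse probability weighting (AIPW) comes from Ref. [8]. Ref. [9] found the information bound for a parametric conditional mean, and our harmonic mean is an infinite-dimensional, ergodic counterpart of that bound. Kernel AIPW regression was studied in Ref. [10], efficiency with surrogates in Ref. [11], and distributional and conditional targets in Refs. [12,13]. For dependent data, Ref. [14] fits the AIPW regression by online learning when the propensities are known and the contexts are independent. Ref. [15] treats time series whose unlabeled period precedes the labeled one.

Under the assumptions of Section 2.1, we find the efficient covariance at a given undersmoothed bandwidth and attain it with a single estimator, uniformly over the class of sets. The dynamics may depend on the infinite past, and no rate of nuisance estimation is assumed. The efficient variance can be smaller, by an arbitrarily large factor, than that of AIPW with the true regression function. We also characterize the laws for which missingness costs nothing.

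Several ideas are borrowed. The estimator runs the Widrow–Hoff recursion, whose regret inequality is due to Ref. [16]. Competing online with a dense family of predictors is a standard device for ergodic sequences [17]. The Gaussian example rests on the singularity behind near-perfect functional classification [18], and links between erasures and entropy rates appear in Ref. [19].

Section 2 gives the estimator and the assumptions. Section 3 states the main results, with the autoregression in Section 3.1. Section 4 treats partially labeled data and Section 5 concludes. All proofs are in Appendix A.

## 2. The Adjusted Set-Indexed Conditional Empirical Process

Let $(X_i,Y_i,\delta_i)_{i\in\mathbb Z}$ be stationary and ergodic. The curve $X_i$ lies in a standard Borel space $\mathcal E$ with a measurable semi-metric $d_{\mathcal E}$, the response $Y_i$ lies in $\mathbb R^d$, and $\delta_i\in\{0,1\}$. We observe $O_i=(X_i,\delta_i,\delta_iY_i)$ for $1\le i\le n$. Put

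$$\mathfrak O_i=\sigma(O_l:l\le i),\qquad \mathfrak G_i=\mathfrak O_{i-1}\vee\sigma(X_i).$$

Fix $x\in\mathcal E$. Let $B_h$ be the closed ball with center $x$ and radius $h$, and set

$$F(h)=\mathbb P(X_0\in B_h),\qquad k=k_n=nF(h_n).$$

The *visits* $t_1<t_2<\cdots$ are the times $i\ge1$ with $X_i\in B_{h_n}$, and $N$ is the number of visits up to time $n$. We write $Y_{[j]}$ for $Y_{t_j}$, and similarly for other variables. With the uniform kernel, the estimator of Ref. [5] is

$$\mu_n(C)=\frac{\sum_{j\le N}\delta_{[j]}1_C(Y_{[j]})}{\sum_{j\le N}\delta_{[j]}}.$$

We use this kernel because it gives $M_2/M_1^2$ its smallest value, one.

Fix a horizon $m\in\{0,1,\dots,\infty\}$ and a measurable map $U$ from $\mathcal E$ to a standard Borel space. The map $U$ records the part of a curve that $d_{\mathcal E}$ ignores, and it may be constant. The past and the later curves at time $i$ are

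$$Z_i=(U(X_i),O_{i-1},O_{i-2},\dots),\qquad S_i=(X_{i+l})_{1\le l\le m}.$$

Choose countable generating $\pi$-systems $\mathcal A$, $\mathcal A'$ and $\mathcal D$ for the ranges of $(Z,S)$, $Z$ and $Y$. Each contains the whole space, and each set in $\mathcal A\cup\mathcal A'$ involves finitely many times. Enumerate by $r\ge1$ all pairs of the following two types, with $A\in\mathcal A$, $A'\in\mathcal A'$ and $D\in\mathcal D$:

$$\text{I:}\quad a_{jr}=1_A(Z_{[j]},S_{[j]}),\quad b_{jr}=\delta_{[j]};$$

$$\text{II:}\quad a_{jr}=1_{A'}(Z_{[j]}),\quad b_{jr}=\delta_{[j]}1_D(Y_{[j]}).$$

We replace $a_{jr}$ by zero if it involves a time outside $[1,\min(n,t_{j+1})]$.

For $e\ge1$, *epoch* $e$ consists of the indices $2^e\le j<2^{e+1}$. In this epoch put

$$\tilde a_{jr}=a_{jr}-\frac1e\sum_{l=1}^ea_{j-l,r},\qquad \bar b_{er}=\frac1{2^e-1}\sum_{l<2^e}b_{lr},$$

$$V_j=\big(2^{-r}\tilde a_{jr}(b_{jr}-\bar b_{er})\big)_{r\le e}.$$

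We regard $V_j$ as an element of $\ell^2$, so that $\|V_j\|\le1$. For a bounded function $\varphi$, let $y_j=\delta_{[j]}\varphi(Y_{[j]})$ and $R_1(\varphi)=y_1$. Start each epoch from $\beta_{2^e}=0$, and within it compute

$$R_j(\varphi)=y_j-\beta_j\cdot V_j,\qquad \beta_{j+1}=\beta_j+\eta_eR_j(\varphi)V_j,\qquad \eta_e=e\,2^{-e-1}. \tag{1}$$

The residuals $R_j(\varphi)$ are linear in $\varphi$. Our estimator is the signed measure

$$\hat\mu_n(C)=\frac{\sum_{j\le N}R_j(1_C)}{\sum_{j\le N}R_j(1)}, \tag{2}$$

set to zero if the denominator vanishes.

### 2.1. Assumptions and Notation

Write $\mu=\mu(\cdot\mid x)$ and $p=\mathcal P(x)$, and let $d_H$ be the Hellinger distance.

**(A1)** $F(h)>0$ for $h>0$, and $F(h)\to0$ as $h\to0$. For every bounded measurable $g$,
$$F(h)^{-1}\,\mathbb E\big[1_{B_h}(X_0)g(Z_0)\mid\mathfrak O_{-1}\big]$$
converges in $L^1$ as $h\to0$.

**(A2)** $0<p<1$ and, on $\{X_0\in B_{h_0}\}$ for some $h_0>0$,
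$$\mathbb P(Y_0\in\cdot\mid\mathfrak G_0)=\mu(\cdot\mid X_0),\qquad \mathbb P(\delta_0=1\mid\mathfrak G_0,Y_0,S_0)=\mathcal P(X_0).$$

**(A3)** Let $Q^i$ be the conditional law of $(Y_i,S_i)$ given $\mathfrak G_i$. There is a kernel $Q_z$, with first marginal $\mu$ for every $z$, such that
$$\mathbb E\big[\|Q^0-Q_{Z_0}\|_{TV}\mid X_0\in B_h\big]\to0\quad\text{as }h\to0.$$

**(A4)** $h_n\to0$, $k\to\infty$, and
$$k\sup_{x'\in B_{h_n}}\big\{d_H^2(\mu(\cdot\mid x'),\mu)+(\mathcal P(x')-p)^2\big\}\to0.$$

**(A5)** The class $\mathcal C$ is $\mu$-Donsker. Its covering numbers for $\rho(C,D)=\mu(C\triangle D)^{1/2}$ satisfy $\int_0^1\sqrt{\log\mathcal N(\varepsilon,\mathcal C,\rho)}\,d\varepsilon<\infty$.

By (A1) and Nikodym's theorem, the law of $Z_0$ given $X_0\in B_h$ converges setwise to a probability $\Pi$. Let $\bar\Pi$ be the law under which $Z\sim\Pi$, the pair $(Y,S)$ has law $Q_Z$ given $Z$, and $\delta$ is an independent Bernoulli$(p)$ variable.

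Let $L_0^2$ be the centered subspace of $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$. Put $\varphi_C=1_C-\mu(C)$. For $(Y,S)\sim Q_z$, define

$$T_zw(y)=\mathbb E\big[\mathbb E\{w(Y)\mid S\}\mid Y=y\big].$$

This operator redraws the response from its law given the later curves. It is self-adjoint on $L^2_0$, with $0\le T_z\le1$. Set

$$I_z=p\sum_{l\ge0}(1-p)^lT_z^l,\qquad I=\int I_z\,\Pi(dz),\qquad \Sigma=I^{-1}, \tag{3}$$

and $\sigma(C,D)=\langle\varphi_C,\Sigma\varphi_D\rangle$. Then $1\le\Sigma\le1/p$. The lower end is the full-data covariance and the upper end is the complete-case covariance.

### 2.2. Comments on the Assumptions

For constant $U$, condition (A1) says only that the ratio of the conditional to the unconditional small ball probability converges in $L^1$. It is a two-sided form of the hypothesis of Refs. [3,5].

For $m=0$, condition (A2) is the martingale and MAR structure used in the proofs of Ref. [5]. For $m\ge1$, it also requires that being missing has no effect on the next $m$ curves. The response itself may affect them in any way.

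Condition (A3) asks the dynamics to be continuous in the current curve, without a rate. Condition (A4) is undersmoothing. It follows from $kh_n^{2\alpha}\to0$ when $\mathcal P$ and $x'\mapsto\mu(\cdot\mid x')$ are $\alpha$-Hölder at $x$, the latter in Hellinger distance. This is stronger than the setwise Hölder condition of Ref. [5].

Condition (A5) covers suitably measurable VC classes. It also covers classes whose entropy with inclusion is $O(\varepsilon^{-\gamma})$ with $\gamma<1$ (see Ref. [20], Sections 2.5 and 2.6).

## 3. Main Results

**Theorem 1** (Weak convergence). *Under (A1)–(A5), $\sqrt k(\hat\mu_n-\mu)$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight centered Gaussian process $\mathbb G$ with covariance $\sigma$.*

To state optimality, let $S_j^*$ be the sequence $S_{[j]}$ stopped at time $t_{j+1}$, and put

$$\mathcal G_j=\mathfrak G_{t_j},\qquad D_j=(\delta_{[j]},\delta_{[j]}Y_{[j]},S_j^*).$$

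Note that $D_j$ is $\mathcal G_{j+1}$-measurable and $\{j\le N\}\in\mathcal G_j$.

For bounded $v\in L^2_0$, let $\mu_{n,v}=(1+v/\sqrt k)\mu$. A *local alternative in direction $v$* is a sequence of laws of $(O_i)$, contiguous to $\mathbb P$, with the following property. For $j\le N$, given $\mathcal G_j$, the variable $D_j$ is distributed as $(\delta,\delta Y,S^*)$, where $Y\sim\mu_{n,v}$ and $\delta$ is Bernoulli$(p)$, independent of $(Y,S^*)$. The law of $S^*$ given $Y$ is unrestricted.

An estimator $\tilde\mu_n$ is *regular* if $\sqrt k(\tilde\mu_n-\mu_{n,v})$ has the same tight weak limit in $\ell^\infty(\mathcal C)$ under all local alternatives.

**Theorem 2** (Efficiency). *Under (A1)–(A5), $\hat\mu_n$ is regular. The limit of every regular estimator has the law of $\mathbb G+\mathbb W$, with $\mathbb W$ independent of $\mathbb G$.*

**Remark 1.** The alternatives change the law of the response inside $B_{h_n}$ only. Theorem 2 therefore concerns efficiency at the given bandwidth, and is not a minimax result over a Hölder class. The alternatives need not be stationary, and they preserve the missingness condition only up to the next visit.

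**Corollary 1.** *Assume (A1)–(A4). Under $\bar\Pi$:*

*(i) $\Sigma=1/p$ if and only if $Y$ and $S$ are independent given $Z$. In particular, the complete-case covariance is the efficient one when $m=0$.*

*(ii) $\Sigma=1$ if and only if $Y$ is almost surely a function of $(Z,S)$.*

*(iii) For $\varphi\in L_0^2$ and $g=\mathbb E[\varphi(Y)\mid Z,S]$,*
$$\langle\varphi,\Sigma\varphi\rangle\le\int\langle\varphi,I_z^{-1}\varphi\rangle\,\Pi(dz)=\|\varphi\|^2+\frac{1-p}{p}\,\mathbb E(\varphi(Y)-g)^2. \tag{4}$$

The right side of (4) is the variance of the AIPW term $g+\delta(\varphi(Y)-g)/p$. Thus AIPW with the true regression gives the arithmetic mean of the operators $I_z^{-1}$, whereas $\hat\mu_n$ gives their harmonic mean.

The residuals also provide confidence intervals. Let $c_\alpha$ be the upper $\alpha/2$ quantile of $\mathcal N(0,1)$.

**Corollary 2.** *Under (A1)–(A4), if $0<\mu(C)<1$, the interval with endpoints*
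$$\hat\mu_n(C)\pm c_\alpha\,\frac{\big\{\sum_{j\le N}R_j(1_C-\hat\mu_n(C))^2\big\}^{1/2}}{\sum_{j\le N}R_j(1)}$$
*contains $\mu(C)$ with probability tending to $1-\alpha$.*

### 3.1. A Functional Autoregression with Feedback

Take $\mathcal E=\ell^2$. Let $\Psi$ give the first $q\ge1$ coordinates and $U$ the others, and put $d_{\mathcal E}(x,x')=|\Psi x-\Psi x'|$. Consider the stationary solution of

$$Y_i=f(\Psi X_i)+\varepsilon_i,\qquad X_{i+1}=\mathsf AX_i+\mathsf bY_i+\epsilon'_{i+1}. \tag{5}$$

Here $\mathsf A$ is diagonal, $\mathsf b\in\ell^2$, and $\|\mathsf A\|+\|\mathsf b\|\operatorname{Lip}(f)<1$. The $\varepsilon_i$ are standard normal. The coordinates of $\epsilon'_i$ are centered normal with summable variances $\gamma_l>0$, and all these variables are independent. Given $(X_i,Y_i)_{i\in\mathbb Z}$, the $\delta_i$ are independent with means $\mathcal P(X_i)$, where $\mathcal P$ is a Lipschitz function of $\Psi X_i$ with values in $(0,1)$.

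Put $\Lambda=\sum_l\mathsf b_l^2/\gamma_l$ and $\varrho=\Lambda/(1+\Lambda)$, with $\varrho=1$ if $\Lambda=\infty$.

**Proposition 1.** *In model (5), let $1\le m\le\infty$, $nh_n^q\to\infty$ and $nh_n^{q+2}\to0$. Then (A1)–(A4) hold at every $x$.*

*(i) For $C=(-\infty,f(\Psi x)]$,*
$$\sigma(C,C)=\frac14+\frac{1-p}{p}\cdot\frac{\arccos\varrho}{2\pi}.$$
*Moreover, $\Sigma=1$ if and only if $\Lambda=\infty$.*

*(ii) Suppose that $\Lambda=\infty$ and that the $(q+1)$-th entries of $\mathsf A$ and $\mathsf b$ vanish. Replace $\mathsf bY_i$ in (5) by $\mathsf bY_i1\{X_{i,q+1}>0\}$. Then (A1)–(A4) still hold, and*
$$\Sigma=\frac2{1+p},\qquad \int I_z^{-1}\,\Pi(dz)=\frac{1+p}{2p}.$$

In (ii), the efficient variance stays bounded as $p\to0$, while the AIPW variance diverges.

## 4. Application to Classification with Partially Labeled Data

Let the labels $Y_i$ take values in $\{1,\dots,M\}$, and let $\mathcal C$ consist of all sets of labels. Write $\mathbf X=(X_i)_{i\in\mathbb Z}$. The entropy rate of the labels given the curves, in natural units, is

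$$\mathsf h=H(Y_0\mid\mathbf X,Y_{-1},Y_{-2},\dots).$$

The excess variance that missingness forces on the class probabilities at $x$ is

$$\mathcal L(x)=\sum_{y=1}^M\big\{\sigma(\{y\},\{y\})-\mu(\{y\})(1-\mu(\{y\}))\big\}\ge0.$$

**Theorem 3.** *Let $d_{\mathcal E}(x,x')=|\Psi x-\Psi x'|$, where $\Psi:\mathcal E\to\mathbb R^q$ is measurable and $(\Psi,U)$ is one-to-one. Suppose that, given all curves and labels, the $\delta_i$ are independent with means $\mathcal P(X_i)$. Suppose that (A1)–(A4) hold with $m=\infty$ at almost every $x$, for the law of $X_0$. Then*
$$\mathbb E\big[\mathcal P(X_0)^2\mathcal L(X_0)\big]\le\mathsf h,$$
*and $\mathcal L=0$ almost everywhere if and only if $\mathsf h=0$.*

By Theorems 1 and 2, if $\mathsf h=0$ then $\hat\mu_n$ has the full-data limit at almost every $x$. If $\mathsf h>0$, there is a set of curves of positive probability at which no regular estimator has that limit. The criterion does not involve $\mathcal P$.

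The curves need not determine the labels. Let the labels be fair coin tosses, let the $\Psi X_i$ be independent standard normal vectors unrelated to them, and let $U(X_i)=Y_{i-1}+Y_{i-2}\bmod2$. Each label is independent of the whole sequence $\mathbf X$, by symmetry under exchanging the two labels. Yet $\mathsf h=0$, so missing labels are free for every constant $\mathcal P\in(0,1)$.

## 5. Concluding Remarks

Under our assumptions, the factor $1/\mathcal P(x)$ is unavoidable exactly when the later curves carry no information on the response. Otherwise it can be reduced, sometimes to one, without knowing the dynamics. The limits are pointwise in the law, and no rate of approach to them is claimed. Two questions remain open: efficiency when the bias is not negligible, and efficiency when the probability of response is an unknown function of the whole past.

## Appendix A

Put $\kappa=(1-p)/p$. The letter $c$ denotes constants that do not depend on $n$.

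For any law $Q$ of a pair $(Y,S)$, define $T_Q$ and $I_Q$ as in Section 2.1, on the whole of $L^2$ of the law of $Y$. Then $I_Q^{-1}=1+\kappa(1-T_Q)$. For a fixed bounded $v$, put $\mathcal I(Q)=\mathbb E[v(Y)\,I_Qv(Y)]$.

**Lemma A1.** *Let $\delta$ be an independent Bernoulli$(p)$ variable, and set*
$$w=I_Qv(Y),\quad g=\mathbb E[w\mid S],\quad s=w+\kappa(w-g),\quad \ell=g+\frac\delta p(w-g).$$
*Then $|w|,|g|\le\|v\|_\infty$, and*
$$\mathbb E[s\mid Y]=v(Y),\quad \mathbb E[s\mid\delta,\delta Y,S]=\ell,\quad \mathbb E[\ell\mid\delta,S]=g,\quad \mathbb E\ell^2=\mathcal I(Q).$$
*Moreover, $\mathcal I$ is Lipschitz for total variation, and it does not increase when $S$ is replaced by a function of $S$.*

**Proof.** The operator $I_Q$ is a mixture of Markov operators, which gives the bounds. We have $\mathbb E[s\mid Y]=I_Q^{-1}I_Qv=v$ and $\mathbb E[s\mid S]=g$. The two identities for $\ell$ follow, since $\ell=\delta s+(1-\delta)g$. Next,
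$$\mathbb E\ell^2=\mathbb Ew^2+\kappa\,\mathbb E(w-g)^2=\mathcal I(Q).$$
Maximizing first over $g'$ and then over $w'$ gives

$$\mathcal I(Q)=\max_{w',g'}\ \mathbb E\big[2v(Y)w'(Y)-w'(Y)^2-\kappa\{w'(Y)-g'(S)\}^2\big]. \tag{A.1}$$

The maximum may be restricted to functions bounded by $\|v\|_\infty$. This proves the last two claims. ∎

**Lemma A2.** *Assume (A1)–(A4). Let $G_i=G(Z_i,\delta_i,\delta_iY_i,S_i)$, where $|G|\le1$ and $G$ involves at most the first $l<\infty$ later curves. Let $\bar G$ be its mean under $\bar\Pi$, and put $e_j=\lfloor\log_2j\rfloor$. Then:*

*(i) $N/k\to1$ and $k^{-1}\sum_{j\le N}G_{[j]}\to\bar G$ in probability;*

*(ii) $k^{-1}\sum_{j=2}^N\big|e_j^{-1}\sum_{i=1}^{e_j}G_{[j-i]}-\bar G\big|\to0$ in probability;*

*(iii) the expected number of $j\le N$ with $t_{j+1}\le t_j+l$ is $o(k)$.*

**Proof.** Write $J_i=1_{B_{h_n}}(X_i)$ and $F=F(h_n)$. By (A2)–(A4), $\mathbb E[J_0G_0\mid\mathfrak G_0]$ differs from $J_0g(Z_0)$ by $o(F)$ in $L^1$, where $g(z)$ is the mean of $G$ under $\bar\Pi$ given $Z=z$. By (A1), $F^{-1}\mathbb E[J_0G_0\mid\mathfrak O_{-1}]$ therefore converges in $L^1$ to a variable with mean $\bar G$.

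Fix $\tau\ge1$ and take a time block of length $\lceil\tau/F\rceil$. By the $L^1$ ergodic theorem, the sum of $\mathbb E[J_iG_i\mid\mathfrak O_{i-1}]$ over the block tends to $\tau\bar G$ in $L^1$. The differences $J_iG_i-\mathbb E[J_iG_i\mid\mathfrak O_{i-1}]$ have second moment at most $F$, and they are orthogonal at lags larger than $l$. Hence

$$\mathbb E\Big|\sum_{\text{block}}J_iG_i-\tau\bar G\Big|\le\sqrt{(2l+1)\tau}+o(1).$$

Split $[1,n]$ into $(1+o(1))k/\tau$ such blocks and a remainder, which contains $o_{\mathbb P}(k)$ visits. Let $N_b$ be the number of visits in block $b$, and let $\Delta_b$ be the sum of $G_{[j]}-\bar G$ over them. Applying the last bound to $G$ and to $1$ gives

$$\mathbb E\sum_b\big(|N_b-\tau|+|\Delta_b|\big)\le ck/\sqrt\tau+o(k), \tag{A.2}$$

with $c$ independent of $\tau$. Letting $\tau\to\infty$ proves (i).

For (ii), write $G_{[j]}-\bar G=\chi_j+\chi_j'$. In blocks with $N_b\le2\tau$, take $\chi_j=\Delta_b/N_b$. Elsewhere take $\chi_j'=0$. Then
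$$\sum_{j\le N}|\chi_j|\le\sum_b\big(|\Delta_b|+4|N_b-\tau|\big)+o_{\mathbb P}(k).$$
The $\chi'_j$ sum to zero over each block, so their sum over any range of consecutive indices is at most $16\tau$ in absolute value.

A given index enters the moving averages of at most two epochs, with total weight at most one in each. The sum in (ii) is thus at most
$$2\sum_{j\le N}|\chi_j|+16\tau\sum_{j=2}^N1/e_j.$$
The last term is $o_{\mathbb P}(k)$, and (A.2) gives (ii).

For (iii), let $1\le i\le l$. The variables $F^{-1}\mathbb E[J_i\mid\mathfrak O_{i-1}]$ are uniformly integrable by (A1), and $\mathbb P(J_0=1)\to0$. Hence $\mathbb E[J_0J_i]=o(F)$, and (iii) follows by stationarity. ∎

We next make the law of the response constant on the ball. Let $Q_j^*$ be the conditional law of $(Y_{[j]},S^*_j)$ given $\mathcal G_j$. Disintegrate it as $\mu(dy\mid X_{[j]})K_j(y,ds)$, and put $\tilde Q_j=\mu(dy)K_j(y,ds)$.

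The observed sequence can be generated visit by visit. Given $\mathcal G_j$, one draws $D_j$, and then the remaining observations up to and including $X_{[j+1]}$. Define $\tilde{\mathbb P}$ by drawing $D_j$ from the image of $\tilde Q_j\otimes\mathrm{Bernoulli}(p)$ whenever $j\le N$, and keeping all other conditional laws.

**Lemma A3.** *Under (A1)–(A4), $\|\tilde{\mathbb P}-\mathbb P\|_{TV}\to0$ on the observed sequence. For bounded $v\in L_0^2$,*

$$k^{-1}\sum_{j\le N}\mathcal I(\tilde Q_j)\to\langle v,Iv\rangle\quad\text{in probability.} \tag{A.3}$$

**Proof.** By (A4), each modified conditional law is at squared Hellinger distance $o(1/k)$ from the original one, uniformly. If we make only the first $2k$ modifications, the Hellinger affinity with $\mathbb P$ is at least $(1-o(1/k))^{2k}\to1$. This intermediate law agrees with $\tilde{\mathbb P}$ on $\{N\le2k\}$, whose probability tends to one by Lemma A2(i). The first claim follows.

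We prove (A.3) under $\mathbb P$. Since $\|\tilde Q_j-Q_j^*\|_{TV}\to0$ uniformly, Lemma A1 allows us to replace $\tilde Q_j$ by $Q^*_j$. Let $\mathcal I_l$ denote $\mathcal I$ computed from the first $\min(l,m)$ later curves. By (A.1),

$$\mathcal I_l(Q^{t_j})-c\,\mathbb P(t_{j+1}\le t_j+l\mid\mathcal G_j)\le\mathcal I(Q_j^*)\le\mathcal I(Q^{t_j}).$$

By (A3), replacing $Q^{t_j}$ by $Q_{Z_{[j]}}$ changes the sums over $j\le N$ by $o_{\mathbb P}(k)$. Lemma A2(i,iii) then places the average in (A.3) between $\int\mathcal I_l(Q_z)\Pi(dz)$ and $\langle v,Iv\rangle$, up to $o_{\mathbb P}(1)$. Functions of finitely many later curves are dense in $L^2$, so $\mathcal I_l\uparrow\mathcal I$ by (A.1). ∎

**Lemma A4.** *Let $|\varphi|\le1$, and let all sums run over one initial segment of epoch $e$. For every $u\in\ell^2$,*

$$(1-\eta_e)\sum R_j^2\le\sum(y_j-u\cdot V_j)^2+\|u\|^2/\eta_e. \tag{A.4}$$

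*Also*

$$\|\beta_j\|^2\le e,\qquad \sum R_j^2\le\tfrac43\sum y_j^2,\qquad\sum(\beta_j\cdot V_j)^2\le5\sum y_j^2. \tag{A.5}$$

*For any vectors $W_j$, let $W^*$ be the largest norm of a sum of consecutive $W_j$ in the segment. Then*

$$\Big|\sum\beta_j\cdot W_j\Big|\le e\,2^{-e/2}\Big(\sum y_j^2\Big)^{1/2}W^*\le e\,W^*. \tag{A.6}$$

**Proof.** Put $R_j^u=y_j-u\cdot V_j$. As in Ref. [16], the recursion (1) gives
$$\|\beta_{j+1}-u\|^2-\|\beta_j-u\|^2\le2\eta_eR_j(R_j^u-R_j)+\eta_e^2R_j^2\le\eta_e\{(R_j^u)^2-(1-\eta_e)R_j^2\},$$
where the last update is taken before the restart. Summing proves (A.4). Taking $u=0$ and using $\eta_e\le1/4$ proves (A.5).

Since $\beta_{2^e}=0$, summation by parts bounds the left side of (A.6) by
$$W^*\sum\|\beta_{j+1}-\beta_j\|\le W^*\eta_e\sum|R_j|.$$
The Cauchy–Schwarz inequality and (A.5) complete the proof. ∎

The moving averages were introduced to obtain the following bound. Since $0\le a_{jr}\le1$, telescoping shows that, for consecutive indices within epoch $e$,

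$$\Big|\sum_j\tilde a_{jr}\Big|\le e. \tag{A.7}$$

This holds on every sample path, however slowly the ergodic averages converge.

Under $\bar\Pi$, let $(a_r,b_r)$ be the $r$-th pair, without truncation. Put $\theta_r=\mathbb Eb_r$ and $V=\big(2^{-r}(a_r-\mathbb Ea_r)(b_r-\theta_r)\big)_{r\ge1}$.

**Lemma A5.** *For $\varphi\in L_0^2$, with the infimum taken over finitely supported $u$,*
$$\inf_u\mathbb E_{\bar\Pi}\big(\delta\varphi(Y)-u\cdot V\big)^2\le p^2\langle\varphi,\Sigma\varphi\rangle.$$

**Proof.** Put $w=(I_Z\Sigma\varphi)(Y)$, $g=\mathbb E[w\mid Z,S]$ and $\ell=g+\delta(w-g)/p$. The computation in Lemma A1 gives $\mathbb E\ell^2=\langle\Sigma\varphi,I\Sigma\varphi\rangle=\langle\varphi,\Sigma\varphi\rangle$. It suffices to show that
$$\delta\varphi(Y)-p\ell=(\delta-p)g+\delta\{\varphi(Y)-w\}$$
lies in the closed span of the coordinates of $V$.

Since $g$ is a centered function of $(Z,S)$, the first term lies in the closed span of the type I coordinates.

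The variables $Z$ and $Y$ are independent. The function $\varphi(y)-(I_z\Sigma\varphi)(y)$ is centered in $y$, and it is centered in $z$ because $I\Sigma\varphi=\varphi$. It therefore belongs to $L_0^2(\Pi)\otimes L_0^2(\mu)$. It is a limit of sums of products $(1_{A'}(z)-\Pi(A'))\chi(y)$, where $\chi$ is a centered linear combination of indicators from $\mathcal D$. Multiplied by $\delta$, each such product is a linear combination of type II coordinates. ∎

We use the following form of McLeish's theorem [21]. Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that the row sums of squares converge in probability to a constant $s^2$. Then the row sums converge in law to $\mathcal N(0,s^2)$.

**Proof of Theorem 1.** By Lemmas A2 and A3, we may work under $\tilde{\mathbb P}$ and take all sums over $j\le\min(N,2k)$. Put $L=\log_2(2k)$. Under $\tilde{\mathbb P}$, the pairs $(\delta_{[j]},\delta_{[j]}Y_{[j]})$, continued after $N$ by independent copies, are i.i.d.

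*Step 1: martingale approximation.* Let $V_j^0$ be $V_j$ with $\theta_r$ in place of $\bar b_{er}$. Then $\tilde{\mathbb E}[V_j^0\mid\mathcal G_j]=0$. For type I, this holds because $\delta_{[j]}$ is independent of $(\mathcal G_j,S_j^*)$. For type II, it holds because $\tilde a_{jr}$ is $\mathcal G_j$-measurable. Put
$$\zeta_j=\beta_j\cdot V_j^0,\qquad \xi_j=y_j-\zeta_j,$$
with $\zeta_1=0$. The $\zeta_j$ are martingale differences, and so are the $\xi_j$ if $\varphi$ is centered.

Simultaneously for all $|\varphi|\le1$, we have $|\zeta_j|\le\sqrt L$ and

$$\Big|\sum(R_j-\xi_j)\Big|\le L^3, \tag{A.8}$$

$$\sum(R_j-\xi_j)^2\le L\sum\|V_j-V_j^0\|^2=O_{\mathbb P}(L^2), \tag{A.9}$$

$$\Big|\sum\zeta_j\Big|\le\Gamma_n\Big(\sum y_j^2\Big)^{1/2},\qquad\tilde{\mathbb E}\,\Gamma_n\le4L^2, \tag{A.10}$$

where $\Gamma_n$ does not depend on $\varphi$. For (A.8), apply (A.6) and (A.7) to $W_j=V_j-V_j^0$ in each epoch. For (A.9), use (A.5) and $\operatorname{Var}\bar b_{er}\le2^{-e}$. For (A.10), apply (A.6) to $W_j=V_j^0$; Doob's inequality gives $\tilde{\mathbb E}W^*\le4\cdot2^{e/2}$.

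Taking $\varphi=1$ shows that $k^{-1}\sum R_j(1)\to p$ in probability. By linearity and (A.8), uniformly in $C$,

$$\sqrt k\{\hat\mu_n(C)-\mu(C)\}=\frac{1+o_{\mathbb P}(1)}{p}\Big\{k^{-1/2}\sum\xi_j(\varphi_C)+o(1)\Big\}. \tag{A.11}$$

*Step 2: the variance.* We show that, for bounded $\varphi\in L^2_0$,

$$k^{-1}\sum\xi_j^2\to p^2\langle\varphi,\Sigma\varphi\rangle\quad\text{in probability.} \tag{A.12}$$

By scaling, we may take $|\varphi|\le1$. Fix a finitely supported $u$. For fixed $r$, the truncation affects $o_{\mathbb P}(k)$ of the $a_{jr}$, by Lemma A2(iii). Each of them has total weight at most two in the moving averages. Lemma A2(i,ii) and (A.9) thus give
$$k^{-1}\sum(y_j-u\cdot V_j)^2\to\mathbb E_{\bar\Pi}(\delta\varphi(Y)-u\cdot V)^2.$$
Sum (A.4) over the epochs. The terms $\|u\|^2/\eta_e$ contribute $O(k/L)$, and the terms $\eta_e\sum R_j^2$ contribute $O(L^2)$. Lemma A5 and (A.9) now give the upper bound in (A.12).

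For the lower bound, fix a bounded $v\in L_0^2$. Let $\ell_j=\ell_j(v)$ be the function $\ell$ of Lemma A1 for $\tilde Q_j$, evaluated at $D_j$. The $\ell_j$ are bounded martingale differences, so (A.3) gives

$$k^{-1}\sum\ell_j^2\to\langle v,Iv\rangle. \tag{A.13}$$

By Lemma A1, $\tilde{\mathbb E}[y_j\ell_j\mid\mathcal G_j]=p\langle\varphi,v\rangle$. The same lemma shows that $W_j=\tilde{\mathbb E}[V_j^0\ell_j\mid\mathcal G_j]$ has type I coordinates equal to zero and type II coordinates $2^{-r}\tilde a_{jr}\,p\int_Dv\,d\mu$. Hence $\sum\beta_j\cdot W_j=O(L^3)$, by (A.6) and (A.7).

Since $|\xi_j\ell_j|\le c\sqrt L$, the sum $\sum\xi_j\ell_j$ differs from the sum of its conditional means by $O_{\mathbb P}(\sqrt{kL})$. Thus $k^{-1}\sum\xi_j\ell_j\to p\langle\varphi,v\rangle$. From $\xi_j^2\ge2p\xi_j\ell_j-p^2\ell_j^2$ we obtain
$$k^{-1}\sum\xi_j^2\ge p^2\{2\langle\varphi,v\rangle-\langle v,Iv\rangle\}+o_{\mathbb P}(1).$$
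Letting $v\to\Sigma\varphi$ in $L_0^2$ proves (A.12). McLeish's theorem, linearity in $\varphi$ and (A.11) give convergence of the finite-dimensional distributions.

*Step 3: asymptotic equicontinuity.* The classes $\{\delta\varphi_C\}$ and $\{\delta1_{C\triangle D}\}$ are Donsker, being bounded Lipschitz transforms of Donsker classes ([20], Section 2.10). The Donsker property persists for a random sample size $N$ with $N/k\to1$ ([20], Theorem 3.5.1). Hence $k^{-1/2}\sum y_j(\varphi_C)$ is asymptotically $\rho$-equicontinuous. It remains to treat
$$\mathbb Z_n(C)=\tfrac12k^{-1/2}\sum\zeta_j(\varphi_C).$$

Take $\varphi=(\varphi_C-\varphi_D)/2$. By the Donsker property, (A.5) and (A.9), there are events $E_n$ of probability tending to one on which, for all $C,D\in\mathcal C$,
$$\sum y_j^2\le2k\rho(C,D)^2+k^{2/3},\qquad\sum\zeta_j^2\le20k\rho(C,D)^2+11k^{2/3}.$$
By (A.10), it follows that

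$$\sup_{\rho(C,D)\le2L^{-3}}|\mathbb Z_n(C)-\mathbb Z_n(D)|=O_{\mathbb P}(1/L). \tag{A.14}$$

Now let $\varepsilon\ge L^{-3}$ and $\rho(C,D)\le\varepsilon$. For large $n$, we have $\sum\zeta_j^2\le21k\varepsilon^2$ on $E_n$. Since $\exp(z-z^2)\le1+z$ for $|z|\le1/2$, the variable $\exp(\lambda\sum\zeta_j-\lambda^2\sum\zeta_j^2)$ has mean at most one whenever $|\lambda|\sqrt L\le1/2$. Choosing $\lambda=\pm s/(42\sqrt k\,\varepsilon)$ gives

$$\tilde{\mathbb P}\big(|\mathbb Z_n(C)-\mathbb Z_n(D)|>s\varepsilon,\ E_n\big)\le2\exp(-s^2/84),\qquad0<s\le k^{1/4}. \tag{A.15}$$

Take minimal $2^{-i}$-nets, of sizes $n_i$, for $i_0\le i\le i_n$, where $L^{-3}\le2^{-i_n}<2L^{-3}$. Link each net point to a nearest point of the preceding net. Put $s_i=13\sqrt{i+\log n_i}$, which is $O(L^3)$ by (A5).

Apply (A.15) with $s=s_i$ to the links at level $i$. Apply it also, with $s=s_{i_0}$, to the pairs in the coarsest net at distance at most $5\cdot2^{-i_0}$. Together with (A.14), a union bound shows that, outside an event of probability at most $c\exp(-2i_0)+o(1)$,
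$$\sup_{\rho(C,D)\le2^{-i_0}}|\mathbb Z_n(C)-\mathbb Z_n(D)|\le c\sum_{i\ge i_0}2^{-i}s_i+o_{\mathbb P}(1).$$
The series tends to zero as $i_0\to\infty$, by (A5). Since $(\mathcal C,\rho)$ is totally bounded, the theorem follows. ∎

**Proof of Theorem 2.** Consider a local alternative in direction $v$, and fix a bounded $\varphi\in L_0^2$. In the definition of $\xi_j$, replace $\varphi$ by $\varphi-\int\varphi\,d\mu_{n,v}$, and replace each $\theta_r$ by its value under $\mu_{n,v}$. The resulting variables $\xi_j'$ are martingale differences under the alternative. By linearity and (A.5), $|\xi_j'-\xi_j|\le c\sqrt{L/k}$.

The bound (A.8) is pathwise, so it holds up to a constant for the recentered residuals and the $\xi'_j$. By contiguity, (A.12), the limits of $N/k$ and $k^{-1}\sum R_j(1)$, and asymptotic equicontinuity all persist. The shift $\sqrt k(\mu_{n,v}-\mu)(C)=\int_Cv\,d\mu$ is uniformly $\rho$-continuous. McLeish's theorem therefore gives the same limit $\mathbb G$, and $\hat\mu_n$ is regular.

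For the lower bound, define for large $n$
$$d\mathbb P_{n,v}=\prod_{j\le N}\big(1+\ell_j(v)/\sqrt k\big)\,d\tilde{\mathbb P}.$$
By Lemma A1, the conditional law of $D_j$ under $\mathbb P_{n,v}$ is the image of $(1+s/\sqrt k)\tilde Q_j\otimes\mathrm{Bernoulli}(p)$. The response then has law $\mu_{n,v}$. By (A.13) and McLeish's theorem, under $\tilde{\mathbb P}$,
$$\log\frac{d\mathbb P_{n,v}}{d\tilde{\mathbb P}}=k^{-1/2}\sum_{j\le N}\ell_j(v)-\tfrac12\langle v,Iv\rangle+o_{\mathbb P}(1).$$
The first term is linear in $v$ and asymptotically $\mathcal N(0,\langle v,Iv\rangle)$. These laws are thus contiguous, and they are local alternatives. They form an asymptotically normal family for the inner product $\langle v,Iv'\rangle$.

The convolution theorem ([20], Theorem 3.11.2) states that, in such a family, the limit of a regular estimator of a differentiable parameter is the sum of a tight centered Gaussian element and an independent one. The variance of a continuous linear functional of the Gaussian element is the squared norm of the representer of that functional's derivative.

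Here the derivative is the continuous map $v\mapsto(\langle\varphi_C,v\rangle)_{C\in\mathcal C}$. If $\varphi$ is a linear combination of the $\varphi_C$, then $\langle\varphi,v\rangle=\langle\Sigma\varphi,Iv\rangle$. The representer is $\Sigma\varphi$, with squared norm $\langle\varphi,\Sigma\varphi\rangle$. The Gaussian element is therefore $\mathbb G$. ∎

**Proof of Corollaries 1 and 2.** The function $t\mapsto p/(1-(1-p)t)$ increases strictly from $p$ to $1$ on $[0,1]$, and $L_0^2$ is separable. Hence $I=p$ exactly when $T_z=0$ for almost every $z$, and $I=1$ exactly when $T_z=1$ for almost every $z$. Under $Q_z$,
$$\langle w,T_zw\rangle=\operatorname{Var}\mathbb E[w(Y)\mid S],\qquad\langle w,(1-T_z)w\rangle=\mathbb E\operatorname{Var}(w(Y)\mid S).$$
This gives (i) and (ii). For (iii), move the supremum inside the integral in
$$\langle\varphi,\Sigma\varphi\rangle=\sup_v\int\{2\langle\varphi,v\rangle-\langle v,I_zv\rangle\}\,\Pi(dz).$$

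For Corollary 2, we have $R_j(1_C-\hat\mu_n(C))=R_j(\varphi_C)+\{\mu(C)-\hat\mu_n(C)\}R_j(1)$. By (A.5), (A.9) and (A.12), the sum of the squares, divided by $k$, tends to $p^2\sigma(C,C)>0$. Apply Theorem 1 to the class $\{C\}$. ∎

**Proof of Proposition 1.** The recursion (5) is a contraction driven by i.i.d. noise. Its stationary solution is a function of the past noise, so the sequence $(X_i,Y_i,\delta_i)$ is ergodic.

Given the complete past, $\Psi X_0$ is independent of $U(X_0)$ and has a Gaussian density with fixed covariance. The conditional expectation of $h^{-q}1_{B_h}(X_0)g(Z_0)$ therefore converges boundedly. This gives (A1) and $F(h)\sim ch^q$ with $c>0$. Condition (A2) holds by construction. Condition (A4) holds because the supremum there is $O(h_n^2)$.

Given $Y_0$, replacing $\Psi X_0$ by $\Psi x$ shifts only the first $q$ coordinates of $X_1$, by $O(h)$. The later curves depend on the past only through $X_1$. This gives (A3), with total variation distance $O(h)$.

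Under $Q_z$, observing $S$ is thus equivalent to observing $\mathsf bY+\epsilon'$. Given the first $l$ coordinates of this vector, $Y$ is normal with variance $(1+\sum_{i\le l}\mathsf b_i^2/\gamma_i)^{-1}$. Letting $l\to\infty$ gives the conditional variance $1-\varrho$. By Corollary 1(ii), $\Sigma=1$ exactly when $\Lambda=\infty$.

Two conditionally independent draws of $Y$ are jointly normal with correlation $\varrho$. Hence $T_z$ does not depend on $z$, and the orthant formula gives $\langle\varphi_C,T_z\varphi_C\rangle=(2\pi)^{-1}\arcsin\varrho$. Since $\Sigma=1+\kappa(1-T_z)$, statement (i) follows.

In (ii), the switch is the sign of $\epsilon'_{i,q+1}$, so the verification of the assumptions is unchanged. Under $\Pi$, we have $T_z=1$ or $T_z=0$, each with probability $1/2$. Thus $I_z=1$ or $I_z=p$, which gives both formulas. ∎

**Proof of Theorem 3.** By (A1) and (A3), the law of $(Z_0,Y_0,S_0)$ given $X_0\in B_h$ converges setwise to its law under $\bar\Pi$. Apply the Lebesgue–Besicovitch differentiation theorem in $\mathbb R^q$ to the sets of a countable generating algebra. It shows that, for almost every $x$, this limit is the conditional law given $\Psi X_0=\Psi x$.

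The variables $(\Psi X_0,Z_0,S_0)$ generate $\mathcal H=\sigma(\mathbf X)\vee\mathfrak O_{-1}$. Let $\nu$ be the conditional law of $Y_0$ given $\mathcal H$, and let $\operatorname{Ent}(\nu)$ be its entropy. Since $\sum_y\nu_y(1-\nu_y)\le\operatorname{Ent}(\nu)$, inequality (4) gives
$$\mathcal P(x)\mathcal L(x)\le\mathbb E[\operatorname{Ent}(\nu)\mid\Psi X_0=\Psi x].$$
By (A4), $\mathcal P$ is constant on almost every fiber of $\Psi$. Hence

$$\mathbb E[\mathcal P(X_0)^2\mathcal L(X_0)]\le\mathbb E[\mathcal P(X_0)\operatorname{Ent}(\nu)]. \tag{A.16}$$

Put $\bar Y_i=\delta_iY_i$ and $\boldsymbol\delta=(\delta_i)_{i\in\mathbb Z}$. Given $\mathbf X$, the indicators $(\delta_i)_{i\ge0}$ are independent of the labels and of the earlier indicators. So $\nu$ is also the conditional law of $Y_0$ given $(\mathbf X,\boldsymbol\delta,(\bar Y_i)_{i<0})$. The right side of (A.16) therefore equals $H(\bar Y_0\mid\mathbf X,\boldsymbol\delta,(\bar Y_i)_{i<0})$. By stationarity and the chain rule, this is at most
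$$\frac1nH(\bar Y_1,\dots,\bar Y_n\mid\mathbf X,\boldsymbol\delta)\le\frac1nH(Y_1,\dots,Y_n\mid\mathbf X)\to\mathsf h.$$
This proves the inequality. It also shows that $\mathsf h=0$ implies $\mathcal L=0$ almost everywhere.

Conversely, suppose that $\mathcal L=0$ almost everywhere. Since $\Sigma\ge1$, we have $\Sigma=1$ at almost every $x$. By Corollary 1(ii), $\nu$ is almost surely a point mass. Thus $Y_0$ is a function of $(\mathbf X,(Y_i)_{i<0},(\delta_i)_{i<0})$. The indicators are independent of the labels given $\mathbf X$, so
$$\mathsf h=H\big(Y_0\mid\mathbf X,(Y_i)_{i<0},(\delta_i)_{i<0}\big)=0.\qquad∎$$

## References

1. Stute, W. Conditional empirical processes. *Ann. Stat.* **1986**, *14*, 638–647.
2. Polonik, W.; Yao, Q. Set-indexed conditional empirical and quantile processes based on dependent data. *J. Multivar. Anal.* **2002**, *80*, 234–255.
3. Laïb, N.; Louani, D. Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties. *J. Multivar. Anal.* **2010**, *101*, 2266–2281.
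4. Ling, N.; Liang, L.; Vieu, P. Nonparametric regression estimation for functional stationary ergodic data with missing at random. *J. Stat. Plan. Inference* **2015**, *162*, 75–87.
5. Bouzebda, S.; Souddi, Y.; Madani, F. Weak convergence of the conditional set-indexed empirical process for missing at random functional ergodic data. *Mathematics* **2024**, *12*, 448.
6. Efromovich, S. Nonparametric regression with responses missing at random. *J. Stat. Plan. Inference* **2011**, *141*, 3744–3752.
7. Müller, U.U.; Schick, A. Efficiency transfer for regression models with responses missing at random. *Bernoulli* **2017**, *23*, 2693–2719.
8. Robins, J.M.; Rotnitzky, A.; Zhao, L.P. Estimation of regression coefficients when some regressors are not always observed. *J. Am. Stat. Assoc.* **1994**, *89*, 846–866.
9. Robins, J.M.; Rotnitzky, A. Semiparametric efficiency in multivariate regression models with missing data. *J. Am. Stat. Assoc.* **1995**, *90*, 122–129.
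10. Wang, L.; Rotnitzky, A.; Lin, X. Nonparametric regression with missing outcomes using weighted kernel estimating equations. *J. Am. Stat. Assoc.* **2010**, *105*, 1135–1146.
11. Kallus, N.; Mao, X. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.
12. Hirata, T.; Byambadalai, U.; Oka, T.; Yasui, S. Efficient inference for distributional treatment effects with partially observed outcomes. arXiv:2611.35570.
13. Sui, Y.; Zhou, J.; Zhou, H.; Dai, X. Prediction-powered conditional inference. arXiv:2603.05575.
14. Lee, J.; Ma, C. Off-policy estimation with adaptively collected data: The power of online learning. arXiv:2411.12786.
15. Rizvi, S.; Burt, D.; Srinivasan, V.; Berlinghieri, R.; Del Col, S.; Broderick, T. Prediction-powered inference for time series across space. arXiv:2610.08715.
16. Cesa-Bianchi, N.; Long, P.M.; Warmuth, M.K. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.* **1996**, *7*, 604–619.
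17. Algoet, P.H. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inf. Theory* **1994**, *40*, 609–633.
18. Delaigle, A.; Hall, P. Achieving near perfect classification for functional data. *J. R. Stat. Soc. Ser. B* **2012**, *74*, 267–286.
19. Verdú, S.; Weissman, T. The information lost in erasures. *IEEE Trans. Inf. Theory* **2008**, *54*, 5030–5058.
20. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
21. McLeish, D.L. Dependent central limit theorems and invariance principles. *Ann. Probab.* **1974**, *2*, 620–628.
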